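# Capacity Certificate of Dynamic Spectrum Management in Synchronous Multi-Carrier Interference Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*— Dynamic Spectrum Management (DSM) uses Gaussian codes, treats crosstalk as noise and codes every tone separately. Its known optimality certificates compare a power allocation with other power allocations. This paper gives a certificate against all codes. Consider a synchronous Gaussian multi-carrier interference channel with any number of users and tones, arbitrary gains, nonnegative linear power constraints and no SNR gap. We show that DSM reaches every point of the capacity region to within $\log_2((1+\varepsilon)(1+2\eta))$ bits per user and tone, and to within $\log_2(1+\eta+\varepsilon)$ bits if there is one tone. Here $\eta$ measures two-hop crosstalk relative to the noise, and $\varepsilon$ measures crosstalk relative to the power limits. Under spectral masks alone, $\eta\le\mathrm{INR}(1+\mathrm{INR})/\mathrm{SNR}$ and $\varepsilon\le\mathrm{INR}/\mathrm{SNR}$, where INR is the largest total interference-to-noise ratio and SNR is the smallest signal-to-noise ratio at mask level. The per-user forms of both bounds are attained by a three-user channel in the limit of large INR. For any weighted sum of rates, one convex program finds spectra with the corresponding guarantee in polynomial time.**

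## I. Introduction

Crosstalk limits the data rates of Digital Subscriber Line (DSL) bundles, and spectrum management counters it by shaping the transmit power spectra [2]. Finding the best spectra is NP-hard in general [3]. Tsiaflakis, Tan, Yi, Chiang and Moonen [1] showed that, under one total power constraint and an inverse M-matrix condition, the problem is a geometric program and has a polynomial time certificate of optimality. Related convexity conditions appear in [4], [5].

These certificates take the transmission strategy as given. The authors of [1] adopt it because it is practical for weak crosstalk, while noting that the capacity region is unknown. Certified spectra could therefore still be far inferior to rate splitting, interference alignment or coding across tones. We ask how large this loss can be.

Earlier answers are of two kinds. The first kind is precise but concerns the sum rate. Treating interference as noise achieves the sum capacity in the noisy interference regime [6]–[8], also for two users with several tones [9]. For two symmetric users, the sum rate bound of Etkin, Tse and Wang [10] exceeds the rate of this strategy by $O(\mathrm{INR}(1+\mathrm{INR})/\mathrm{SNR})$.

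The second kind applies to $N$ users but is coarse. Geng, Naderializadeh, Avestimehr and Jafar [11] assume that each SNR is at least the product of the strongest incoming and outgoing INRs. For one tone, they show that power control reaches the capacity region to within $\log_2(3N)$ bits per user. This gap does not shrink with the crosstalk. For several tones, Sun and Jafar [12] proved optimality in terms of the sum of the generalized degrees of freedom (GDoF), under an additional invertibility condition.

This paper bounds the loss over the entire capacity region, for every synchronous channel with scalar tones.

1. Theorem 1 gives a single-letter outer bound that closely resembles the DSM rate formula.
2. Theorem 2 converts any point of this bound into feasible spectra. The loss per tone vanishes with the crosstalk parameters $\eta$ and $\varepsilon$, and depends on the numbers of users and tones only through them.
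3. If every tone satisfies the condition of [11], separate coding achieves the entire GDoF region, with no invertibility condition (Corollary 2).
4. Theorem 3 shows that the per-user losses of Theorem 2 cannot be lowered on a family of three-user channels with growing INR.
5. Theorem 4 computes spectra and a certificate in polynomial time. Per-user power constraints are allowed and no M-matrix condition is needed.

We are not aware of an earlier vanishing gap for the entire region of general $N$-user channels, even with one tone.

The converse builds on known ideas. Noisy copies of the inputs serve as side information, as in [10]. Entropy powers serve as effective powers, as in [6], [13]. The additional step uses Stam's inequality [14] to bound the error in estimating an input by its *effective* power, whatever its actual power. This step remains valid when a user codes across tones. The resulting estimate is a reverse entropy power inequality; see [15] for others.

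Logarithms are natural unless a base is shown. Boldface denotes vectors and matrices, and $\preceq$ is componentwise inequality. A subscript $<k$ collects tones $1,\dots,k-1$.

## II. System Model

There are $N\ge2$ users and $K$ tones, and no intercarrier interference. Let $h_k^{n,m}$ be the squared gain from user $m$ into user $n$ on tone $k$, with $h_k^{n,n}>0$, and let $\sigma_k^n>0$ be the noise power. After division by its direct gain, receiver $n$ observes

$$Y_k^n=X_k^n+V_k^n,\qquad V_k^n=\sum_{m\ne n}f_k^{n,m}X_k^m+Z_k^n. \tag{1}$$

The complex coefficients $f_k^{n,m}$ have arbitrary fixed phases, and $|f_k^{n,m}|^2=F_k^{n,m}\triangleq h_k^{n,m}/h_k^{n,n}$. The noise is circular Gaussian with variance $v_k^n\triangleq\sigma_k^n/h_k^{n,n}$, independent over tones and time.

For transmit powers $\mathbf s=(s_k^n)$, define the crosstalk and the crosstalk plus noise by

$$(\mathbf{Fs})_k^n=\sum_{m\ne n}F_k^{n,m}s_k^m,\qquad J_k^n(\mathbf s)=v_k^n+(\mathbf{Fs})_k^n .$$

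The DSM rate of user $n$ per multi-carrier symbol is

$$r_n(\mathbf s)=\sum_{k=1}^K\log\left(1+\frac{s_k^n}{J_k^n(\mathbf s)}\right). \tag{2}$$

Since the comparison is with capacity, the SNR gap is $\Gamma=1$.

## III. Spectrum Management Problems

The feasible spectra form a polytope

$$\mathcal P=\{\mathbf s\succeq\mathbf 0:\ \mathbf{Ds}\preceq\mathbf 1\},$$

where $\mathbf D$ is nonnegative and has no zero column. This covers per-user budgets $\sum_ks_k^n\le P^n$, one total budget, spectral masks and their combinations. For weights $w_n\ge0$, the DSM problem is

$$\max_{\mathbf s\in\mathcal P}\ \sum_nw_nr_n(\mathbf s). \tag{3}$$

The capacity region $\mathcal C$ is the closure of the rate vectors achievable with vanishing error probability. Messages are independent, and there is no feedback or cooperation. A user may code jointly over tones and time. The average powers of the code must form a vector in $\mathcal P$. Gaussian codes show that $(r_n(\mathbf s))_n\in\mathcal C$ for all $\mathbf s\in\mathcal P$.

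Let $M_k^n=\max_{\mathbf s\in\mathcal P}s_k^n$, and put

$$\mathrm{SNR}_k^n=\frac{M_k^n}{v_k^n},\qquad \mathrm{INR}_k^{n,m}=\frac{F_k^{n,m}M_k^m}{v_k^n},\qquad \mathrm{INR}_k^n=\sum_{m\ne n}\mathrm{INR}_k^{n,m}.$$

*Definition 1:* The crosstalk ratio $\varepsilon$ is the smallest number such that $\mathbf{DFp}\preceq\varepsilon\mathbf 1$ for all $\mathbf p\in\mathcal P$.

It is computed by linear programming. For masks alone, $\varepsilon=\max_{n,k}\mathrm{INR}_k^n/\mathrm{SNR}_k^n$. For per-user budgets alone, $\varepsilon=\max_n\sum_{m\ne n}(P^m/P^n)\max_kF_k^{n,m}$. With both, it is at most the larger of these expressions. By definition,

$$\frac{\mathbf p+\mathbf{Fp}}{1+\varepsilon}\in\mathcal P\qquad\text{for all }\mathbf p\in\mathcal P. \tag{4}$$

*Definition 2:* Positive numbers $\mathbf u=(u_k^n)$ are *admissible* if

$$\sum_{m\ne n}F_k^{n,m}u_k^m\le v_k^n\qquad\text{for all }n,k. \tag{5}$$

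For such $\mathbf u$, set

$$\eta_k^n=\frac{J_k^n(\mathbf M)}{u_k^n},\qquad \bar\eta_k^n=\max\{\eta_k^m:\ m\ne n,\ F_k^{n,m}>0\},$$

where an empty maximum is zero.

Thus $\mathbf u$ is a spectrum whose crosstalk nowhere exceeds the noise. It need not lie in $\mathcal P$. Admissible choices exist for every channel, and Corollary 1 gives an explicit one.

## IV. Capacity Certificate for Polynomial Time Spectrum Management

### A. Gap to capacity

For a random vector $B\in\mathbb C^T$ and side information $\Theta$, write

$$\mathcal N(B\mid\Theta)=\frac1{\pi e}\exp\frac{h(B\mid\Theta)}T$$

for the entropy power. We use three standard facts. They are applied only to vectors of finite second moment that contain an independent nondegenerate Gaussian summand.

- The entropy power inequality [14], [16] states that $\mathcal N(\sum_iB_i)\ge\sum_i\mathcal N(B_i)$ for independent $B_i$.
- Stam's inequality [14], [16] states that $\mathcal I(B)\mathcal N(B)\ge4T$. Here $\mathcal I(B)$ is the trace of the Fisher information matrix of $B$ as a vector in $\mathbb R^{2T}$.
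- If $B=X+W$ with independent $W\sim\mathcal{CN}(0,u\mathbf I)$, then $\mathbb E\|X-\mathbb E[X\mid B]\|^2=Tu-u^2\mathcal I(B)/4$. See [17].

*Lemma 1:* Let $X\in\mathbb C^T$ have finite second moment, and let $W\sim\mathcal{CN}(0,u\mathbf I)$ be independent of $(X,\Theta)$. Define $\phi$ by $\mathcal N(X+W\mid\Theta)=\phi+u$. Then

$$\frac1T\,\mathbb E\big\|X-\mathbb E[X\mid X+W,\Theta]\big\|^2\le\frac{\phi u}{\phi+u}.$$

*Proof:* Let $z_\theta$ be the entropy power of $X+W$ given $\Theta=\theta$. By the last two facts, the conditional error per symbol is at most $u-u^2/z_\theta$. Jensen's inequality gives $\mathbb E[1/z_\Theta]\ge\exp(-\mathbb E\log z_\Theta)=1/(\phi+u)$. ■

*Theorem 1:* Let $\mathbf u$ be admissible. For every $\mathbf R\in\mathcal C$ there are $\mathbf p\in\mathcal P$ and $\mathbf 0\preceq\boldsymbol\phi\preceq\mathbf p$ such that, for all $n$,

$$R_n\le\sum_{k=1}^K\log\frac{y_k^n}{J_k^n(\boldsymbol\phi)},\qquad y_k^n=\phi_k^n+\Big(1+\frac{\phi_k^n}{u_k^n}\Big)J_k^n(\mathbf p). \tag{6}$$

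If $K=1$, then $y_1^n$ may be replaced by its minimum with $p_1^n+J_1^n(\mathbf p)$.

*Proof:* Take a code of length $T$, so that the signals in (1) lie in $\mathbb C^T$. Subtracting the means of the inputs changes no mutual information and increases no power. We may therefore assume zero means. Put $p_k^n=\mathbb E\|X_k^n\|^2/T$, so that $\mathbf p\in\mathcal P$.

Let $W_k^n\sim\mathcal{CN}(0,u_k^n\mathbf I)$ be independent of each other and of everything else. Put $U_k^n=X_k^n+W_k^n$ and define the effective powers by

$$\phi_k^n+u_k^n=\mathcal N(U_k^n\mid U_{<k}^n). \tag{7}$$

Conditioning also on $X_k^n$ shows that $\phi_k^n\ge0$. The Gaussian maximum entropy bound shows that $\phi_k^n\le p_k^n$.

*The interference.* By (5), $c_k^n\triangleq v_k^n-\sum_{m\ne n}F_k^{n,m}u_k^m\ge0$. Hence $V^n=(V_k^n)_k$ has the same law as

$$\tilde V_k^n=\sum_{m\ne n}f_k^{n,m}U_k^m+\tilde Z_k^n,$$

where the $\tilde Z_k^n\sim\mathcal{CN}(0,c_k^n\mathbf I)$ are fresh independent noises.

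Let $\Theta_k=(U_{<k}^m)_{m\ne n}$. The vector $\tilde V_{<k}^n$ is a function of $\Theta_k$ and $\tilde Z_{<k}^n$, and the latter is independent of $(\Theta_k,\tilde V_k^n)$. Therefore

$$h(V^n)\ge\sum_kh(\tilde V_k^n\mid\Theta_k).$$

Given $\Theta_k$, the summands of $\tilde V_k^n$ are independent, and the law of $U_k^m$ depends only on $U_{<k}^m$. Apply the entropy power inequality for each value of $\Theta_k$. Then average, using the convexity of log-sum-exp. This gives

$$\mathcal N(\tilde V_k^n\mid\Theta_k)\ge c_k^n+\sum_{m\ne n}F_k^{n,m}(\phi_k^m+u_k^m)=J_k^n(\boldsymbol\phi).$$

Consequently,

$$h(V^n)\ge T\sum_k\log\big(\pi eJ_k^n(\boldsymbol\phi)\big). \tag{8}$$

*The output.* We have

$$h(Y^n)=h(U^n)-h(U^n\mid Y^n)+h(Y^n\mid U^n).$$

Moreover $h(U^n\mid Y^n)\ge h(U^n\mid Y^n,X^n)=h(W^n)$. By (7) and the chain rule,

$$h(U^n)-h(U^n\mid Y^n)\le T\sum_k\log\frac{\phi_k^n+u_k^n}{u_k^n}. \tag{9}$$

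Let $\hat X_k^n=\mathbb E[X_k^n\mid U_k^n,U_{<k}^n]$. The error $X_k^n-\hat X_k^n$ has zero mean and is independent of $V_k^n$. Lemma 1 with $\Theta=U_{<k}^n$ and the maximum entropy bound yield

$$h(Y^n\mid U^n)\le\sum_kh(Y_k^n-\hat X_k^n)\le T\sum_k\log\left[\pi e\left(\frac{\phi_k^nu_k^n}{\phi_k^n+u_k^n}+J_k^n(\mathbf p)\right)\right]. \tag{10}$$

Adding (9) and (10) gives $h(Y^n)\le T\sum_k\log(\pi e\,y_k^n)$. For $K=1$, maximum entropy also gives $h(Y^n)\le T\log\big(\pi e(p_1^n+J_1^n(\mathbf p))\big)$.

*The rates.* Fano's inequality gives

$$TR_n\le I(X^n;Y^n)+o(T)=h(Y^n)-h(V^n)+o(T).$$

With (8), this proves (6) up to $o(1)$. The pairs $(\mathbf p,\boldsymbol\phi)$ lie in a compact set on which the bounds are continuous. Passing to a convergent subsequence completes the proof. ■

The bound (6) differs from the DSM rate $r_n(\boldsymbol\phi)$ only in the numerator, where $J_k^n(\boldsymbol\phi)$ has become $(1+\phi_k^n/u_k^n)J_k^n(\mathbf p)$. For a user with little effective power this difference can be large. The next proof repairs it by giving each user some additional power.

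*Theorem 2:* Let $\mathbf u$ be admissible. For every $\mathbf R\in\mathcal C$ there is $\mathbf s\in\mathcal P$ such that

$$r_n(\mathbf s)\ge R_n-\sum_{k=1}^K\log G_k^n\qquad\text{for all }n, \tag{11}$$

where

$$G_k^n=(1+\eta_k^n)\left(1+\varepsilon+\frac{\bar\eta_k^n}{1+\bar\eta_k^n}\right). \tag{12}$$

If $K=1$, the statement also holds with

$$G_1^n=1+\varepsilon+\bar\eta_1^n. \tag{13}$$

*Proof:* Take $\mathbf p,\boldsymbol\phi,\mathbf y$ from Theorem 1. We suppress the tone index. Put $t^n=J^n(\mathbf p)/u^n\le\eta^n$. Then

$$y^n-v^n=(1+t^n)\phi^n+(\mathbf{Fp})^n,\qquad(\mathbf{Fp})^n\le t^nu^n. \tag{14}$$

Choose

$$s^n=\frac{y^n-v^n}{(1+\varepsilon)(1+t^n)}=\frac1{1+\varepsilon}\left(\phi^n+\frac{(\mathbf{Fp})^n}{1+t^n}\right). \tag{15}$$

Since $\mathbf 0\preceq\mathbf s\preceq(\mathbf p+\mathbf{Fp})/(1+\varepsilon)$, (4) gives $\mathbf s\in\mathcal P$. By (14),

$$(1+\varepsilon)J^n(\mathbf s)\le J^n(\boldsymbol\phi)+\varepsilon v^n+\sum_{m\ne n}F^{n,m}u^m\frac{t^m}{1+t^m}. \tag{16}$$

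By (5) and $v^n\le J^n(\boldsymbol\phi)$, the right side is at most $\big(1+\varepsilon+\frac{\bar\eta^n}{1+\bar\eta^n}\big)J^n(\boldsymbol\phi)$. Hence

$$1+\frac{s^n}{J^n(\mathbf s)}\ge1+\frac{y^n-v^n}{G^nJ^n(\boldsymbol\phi)}\ge\frac{y^n}{G^nJ^n(\boldsymbol\phi)}, \tag{17}$$

where the last step uses $G^nJ^n(\boldsymbol\phi)\ge v^n$. Taking logarithms and summing over tones proves (11) with (12).

For $K=1$, let $y^n$ be the minimum described in Theorem 1 and choose

$$s^n=\frac{y^n-v^n}{1+\varepsilon}. \tag{18}$$

Now $0\le y^n-v^n\le p^n+(\mathbf{Fp})^n$, so $\mathbf s\in\mathcal P$. Also $y^m-v^m\le\phi^m+t^m(\phi^m+u^m)$ by (14). Using (5),

$$(1+\varepsilon)J^n(\mathbf s)\le J^n(\boldsymbol\phi)+\varepsilon v^n+\bar\eta^n\sum_{m\ne n}F^{n,m}(\phi^m+u^m)\le(1+\varepsilon+\bar\eta^n)J^n(\boldsymbol\phi).$$

Thus (17) holds with (13). ■

### B. Analysis of the gap

We first eliminate $\mathbf u$. Define the *two-hop crosstalk* of tone $k$ by

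$$\eta_k=\max_n\sum_{m\ne n}\frac{\mathrm{INR}_k^{n,m}\,(1+\mathrm{INR}_k^m)}{\mathrm{SNR}_k^m}. \tag{19}$$

If all total INRs on the tone are at most INR and all SNRs are at least SNR, then $\eta_k\le\mathrm{INR}(1+\mathrm{INR})/\mathrm{SNR}$. The parameter $\eta$ of the abstract is $\max_k\eta_k$.

*Corollary 1:* Every $\mathbf R\in\mathcal C$ is reached by feasible spectra with a loss per user of at most

$$\sum_k\log\big((1+\varepsilon)(1+2\eta_k)\big).$$

For $K=1$ the loss is at most $\log(1+\eta_1+\varepsilon)$.

*Proof:* The choice $u_k^n=J_k^n(\mathbf M)/\eta_k$ is admissible by (19), and it gives $\eta_k^n=\eta_k$. Then (12) is at most $(1+\eta_k)(1+\varepsilon)+\eta_k\le(1+\varepsilon)(1+2\eta_k)$. The second claim follows from (13). If some $\eta_k=0$, replace it by a positive number tending to zero and use the compactness of $\mathcal P$. ■

This gives an operational meaning to the two-user condition of [1, Theorem 2]. For two symmetric users, one tone, one total budget and $\Gamma=1$, that condition reads $\mathrm{INR}^2+2\,\mathrm{INR}\le\mathrm{SNR}$. This is exactly $\eta_1+\varepsilon\le1$, the range in which our bound is at most one bit.

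Without masks, $M_k^n$ is the whole budget, which can be pessimistic. If the tones are identical and the only constraints are per-user budgets, (19) may be evaluated at the flat powers $P^n/K$. Indeed, use the same $\mathbf u$ on every tone. By (15) and (16), the loss on a tone is at most

$$\log(1+t^n)+\log\Big(1+\varepsilon+\sum_{m\ne n}\frac{F^{n,m}u^m}{v^n}\frac{t^m}{1+t^m}\Big).$$

This is concave and nondecreasing in the powers $\mathbf p$ on that tone, so Jensen's inequality applies.

We next consider the regime of [11], [12]. Put

$$\alpha_k^n=\max\{1,\max_{m\ne n}\mathrm{INR}_k^{n,m}\},\qquad\beta_k^n=\max\{1,\max_{l\ne n}\mathrm{INR}_k^{l,n}\}.$$

*Corollary 2:* Assume per-user budgets, and suppose that $\mathrm{SNR}_k^n\ge\alpha_k^n\beta_k^n$ for all $n,k$. Then DSM reaches every point of $\mathcal C$ to within $K\log(2N^3)$ per user. In particular it achieves the entire GDoF region, for all channel phases.

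*Proof:* The choice $u_k^n=P^n/((N-1)\beta_k^n)$ is admissible. It gives

$$\eta_k^n\le\frac{N\alpha_k^n(N-1)\beta_k^n}{\mathrm{SNR}_k^n}\le N(N-1).$$

Also $\varepsilon\le N-1$, because $\mathrm{INR}_k^{n,m}\le\mathrm{SNR}_k^n$. Hence $G_k^n\le N(1+2N(N-1))\le2N^3$. The GDoF region is the limit of the rates divided by $\log\rho$ when the gains scale as powers of $\rho\to\infty$. A bounded gap does not affect this limit. ■

Corollary 1 uses total INRs, so for large $N$ near the boundary of this regime it can exceed the one-tone gap $\log(3N)$ of [11]. A variation of the proof recovers that gap. Let $K=1$ and $u^n=P^n/\beta^n$, which satisfies (5) for each single link. Reveal to receiver $n$ all interfering inputs except one that maximizes $F^{n,m}\phi^m$. The noise and the remaining crosstalk each have power at most $u^n\le P^n$. The proof of Theorem 1 then gives $R_n\le\log(y^n/\hat J^n)$, where

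$$\hat J^n=v^n+\max_{m\ne n}F^{n,m}\phi^m,\qquad0\le y^n-v^n\le\min\{2P^n,\ 3\phi^n+u^n\}.$$

The powers $s^n=(y^n-v^n)/2$ are feasible and satisfy $2J^n(\mathbf s)\le3(N-1)\hat J^n$. As in (17), the loss is at most $\log(3N-3)$.

We now show that two-hop crosstalk causes a real loss of the predicted size. Fix $\eta>0$ and let $a\to\infty$. Consider three users on $K$ identical tones with unit noise and unit masks. All direct gains are $d=a^2/\eta$. User 3 disturbs user 2 and user 2 disturbs user 1, each with squared gain $a$. There is no other crosstalk. Then $\eta_k\to\eta$ and $\varepsilon\to0$.

*Theorem 3:* For these channels, with $K$ arbitrary and possibly depending on $a$, there are $\mathbf R(a)\in\mathcal C$ with the following property. Suppose that spectra with $\sum_ks_k^n\le K$ satisfy

$$r_n(\mathbf s)\ge R_n(a)-K(\gamma_n+o(1)),\qquad n=1,2,3,$$

for constants $\gamma_n$. Then

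$$e^{\gamma_1}\ge1+\eta\,e^{-\gamma_2-\gamma_3}. \tag{20}$$

*Proof:* On each tone we use rate splitting [18]. Put $q=(\log a)/a$ and $b=a/\log a$. User 1 transmits with power 1 and user 2 with power $b/d$. User 3 superposes a common Gaussian layer of power $1-q$ on a private Gaussian layer of power $q$. Receivers 2 and 3 decode and subtract the common layer. All other interference is treated as noise.

Receiver 2 supports the common rate $\log\frac{1+a+b}{1+aq+b}=\log\log a+o(1)$. Receiver 3 supports $\log\frac{1+d}{1+dq}$, which is larger for large $a$. The achieved rates therefore satisfy

$$\begin{aligned}
R_1/K&=\log\Big(1+\frac d{1+ab/d}\Big)=\log d+o(1),\\
R_2/K&=\log\Big(1+\frac b{1+aq}\Big)=(1-o(1))\log a,\\
(R_2+R_3)/K&=\log\frac{(1+a+b)(1+dq)}{1+aq}=\log d+o(1).
\end{aligned} \tag{21}$$

Now take spectra as in the statement. On a given tone let $x/a$ and $\tau$ be the powers of users 2 and 3. Write $\langle\cdot\rangle$ for the average over tones. By concavity,

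$$r_1/K\le\log(1+a+d)-\langle\log(1+x)\rangle .$$

With (21), this gives

$$\langle\log(1+x)\rangle\le\gamma_1+o(1). \tag{22}$$

For $d\ge a$, the rates of users 2 and 3 on a tone add up to

$$\log\Big(1+a\tau+\frac{ax}\eta\Big)+\log\frac{1+d\tau}{1+a\tau}\le\log d+\log\Big(\frac1a+\tau+\frac x\eta\Big).$$

Hence

$$\langle\log(1/a+\tau+x/\eta)\rangle\ge-\gamma_2-\gamma_3-o(1). \tag{23}$$

Fix $0<\delta<\min\{1,1/(2\eta)\}$, and let $\lambda$ be the fraction of tones with $\tau>\delta$. The rate of user 2 on a tone is $\log\big(1+\frac x\eta\frac a{1+a\tau}\big)$. It exceeds $\log(1+x/\eta)$ by at most $\log(1/\delta)$ on these tones, and by at most $\log a$ on the others. By (22), $r_2/K\le(1-\lambda)\log a+O(1)$. Comparison with (21) shows that $\lambda\to0$.

Put $\xi=\log(2\delta+x/\eta)$ and let $a\ge1/\delta$. The logarithm in (23) is at most $\xi$ if $\tau\le\delta$, and at most $\xi+\log(1+\tau/\delta)$ otherwise. Since $\langle\tau\rangle\le1$, the extra terms contribute at most $\lambda\log(1+1/(\lambda\delta))$ to the average, and this tends to zero. Therefore $\langle\xi\rangle\ge-\gamma_2-\gamma_3-o(1)$.

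Finally, $\log(1+x)=\log(1-2\delta\eta+\eta e^\xi)$ is convex and increasing in $\xi$. Jensen's inequality and (22) give

$$e^{\gamma_1}\ge1-2\delta\eta+\eta e^{-\gamma_2-\gamma_3}.$$

Letting $\delta\to0$ proves (20). ■

To compare with Theorem 2, take the admissible levels $(1,1/a,1/a)$ for the three users. The parameters $\eta_k^n$ then tend to $(0,\eta,0)$. The factors (12) and (13) tend, respectively, to

$$\Big(1+\frac\eta{1+\eta},\ 1+\eta,\ 1\Big)\qquad\text{and}\qquad(1+\eta,\ 1,\ 1).$$

Taken as $(e^{\gamma_1},e^{\gamma_2},e^{\gamma_3})$, both satisfy (20) with equality. So, for every $\eta>0$, no entry of either limiting loss vector can be lowered without raising another. Since $K$ is arbitrary, time sharing with power variation does not help.

If all users lose the same amount $\gamma$ per tone, (20) implies $\gamma\ge\frac13\log(1+\eta)$ and $\gamma\ge\eta-O(\eta^2)$. In the limit $\varepsilon\to0$, the worst common loss per tone is therefore of order $\log(1+\eta)$ for every $K$. For $K=1$ it is $\eta+O(\eta^2)$ as $\eta\to0$.

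### C. Algorithm DSM-CC

The outer bound becomes a convex program after a logarithmic change of variables, as in geometric programming approaches to power control [1], [19]. Put $\zeta_k^n=\log(\phi_k^n+u_k^n)$ and keep $\mathbf p$ on a linear scale. With $c_k^n\ge0$ as in the proof of Theorem 1, the largest weighted sum in (6) is

$$\begin{array}{ll}
\displaystyle\max_{\mathbf p,\boldsymbol\zeta}&\displaystyle\sum_{n,k}w_n\Big[\log\Big(e^{\zeta_k^n}\big(1+J_k^n(\mathbf p)/u_k^n\big)-u_k^n\Big)-\log\Big(c_k^n+\sum_{m\ne n}F_k^{n,m}e^{\zeta_k^m}\Big)\Big]\\[2mm]
\text{s.t.}&\mathbf p\in\mathcal P,\qquad\log u_k^n\le\zeta_k^n\le\log(u_k^n+p_k^n).
\end{array} \tag{24}$$

**Algorithm 1** DSM-CC (capacity certificate)

- Step 1: Compute $\varepsilon$ and choose an admissible $\mathbf u$, for example as in Corollary 1.
- Step 2: Find a feasible point of (24) whose value $Q$ is within $\delta$ of the optimum.
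- Step 3: Put $\phi_k^n=e^{\zeta_k^n}-u_k^n$ and compute $\mathbf s$ from (15).
- Step 4: Return the spectra $\mathbf s$ and the bound $Q+\delta$.

*Theorem 4:* For rational data, including $\mathbf u$, Algorithm 1 runs in time polynomial in the input length and $\log(1/\delta)$. It returns $\mathbf s\in\mathcal P$ with

$$\max_{\mathbf R\in\mathcal C}\sum_nw_nR_n\ \le\ Q+\delta\ \le\ \sum_nw_nr_n(\mathbf s)+\sum_{n,k}w_n\log G_k^n+\delta,$$

where $G_k^n$ is given by (12).

*Proof:* The function $\omega\mapsto\log(e^\omega-u)$ is concave and increasing for $\omega>\log u$. The first term in (24) is its composition with the concave function $\zeta_k^n+\log(1+J_k^n(\mathbf p)/u_k^n)$. The subtracted term is a log-sum-exp. Thus the objective is concave, and the feasible set is convex.

The feasible set contains a ball and lies in a ball whose radii have polynomial bit length. The arguments of both logarithms in the objective are at least $v_k^n$, so the gradient has a bound of polynomial bit length. The ellipsoid method [20] therefore performs Step 2 in the stated time.

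The first inequality follows from Theorem 1. The derivation of (17) uses only $\mathbf 0\preceq\boldsymbol\phi\preceq\mathbf p\in\mathcal P$, so it applies to the computed point and gives the second inequality. ■

The optimum of (3) lies between $\sum_nw_nr_n(\mathbf s)$ and the weighted capacity. The output is therefore also a certificate of near optimality for (3).

## V. Numerical Examples

Table I evaluates Corollary 1 when masks are the only constraints and all users and tones have the same SNR and the same total INR. The entries come from the formulas, with the loss bounds rounded up. They hold for every number of users and at every point of the capacity region. The rate at full power is shown for scale.

TABLE I. BOUNDS ON THE LOSS OF DSM, IN BITS PER USER AND TONE

| SNR | Total INR | Rate at full power | Loss, $K=1$ | Loss, any $K$ |
|---|---|---|---|---|
| 40 dB | 10 dB | 9.83 | 0.018 | 0.033 |
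| 50 dB | 20 dB | 9.95 | 0.141 | 0.267 |
| 60 dB | 20 dB | 13.27 | 0.015 | 0.029 |
| 60 dB | 30 dB | 9.97 | 1.002 | 1.588 |

For a bundle of 25 lines, the one-tone guarantee of [11] is about 6.23 bits in each of these cases.

## VI. Conclusion

On synchronous channels with scalar tones, spectrum management loses at most $\log((1+\varepsilon)(1+2\eta))$ per user and tone against any coding scheme. One convex program gives spectra with this guarantee for any weighted sum of rates. The per-user bounds are attained by a three-user chain in the limit of large INR.

Two questions are left open. For several tones and small $\eta$, the worst common loss per tone as $\varepsilon\to0$ lies between $\eta$ and $2\eta$ to first order, and we have not determined the constant. The proof also does not cover the intercarrier interference of asynchronous transmission.

## References

[1] P. Tsiaflakis, C. W. Tan, Y. Yi, M. Chiang, M. Moonen. Optimality certificate of dynamic spectrum management in multi-carrier interference channels. *IEEE Int. Symp. Inf. Theory*, 2008.

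[2] R. Cendrillon, W. Yu, M. Moonen, J. Verlinden, T. Bostoen. Optimal multiuser spectrum balancing for digital subscriber lines. *IEEE Trans. Commun.*, 54(5), 2006.

[3] Z.-Q. Luo, S. Zhang. Dynamic spectrum management: complexity and duality. *IEEE J. Sel. Topics Signal Process.*, 2(1), 2008.

[4] C. W. Tan, S. Friedland, S. H. Low. Nonnegative matrix inequalities and their application to nonconvex power control optimization. *SIAM J. Matrix Anal. Appl.*, 32(3), 2011.

[5] R. L. G. Cavalcante, T. Piotrowski, S. Stanczak. Cellular, cell-less, and everything in between: a unified framework for utility region analysis in wireless networks. arXiv:2507.23707, 2025.

[6] V. S. Annapureddy, V. V. Veeravalli. Gaussian interference networks: sum capacity in the low interference regime and new outer bounds on the capacity region. *IEEE Trans. Inf. Theory*, 55(7), 2009.

[7] X. Shang, G. Kramer, B. Chen. A new outer bound and the noisy-interference sum-rate capacity for Gaussian interference channels. *IEEE Trans. Inf. Theory*, 55(2), 2009.

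[8] A. S. Motahari, A. K. Khandani. Capacity bounds for the Gaussian interference channel. *IEEE Trans. Inf. Theory*, 55(2), 2009.

[9] X. Shang, B. Chen, G. Kramer, H. V. Poor. Noisy-interference sum-rate capacity of parallel Gaussian interference channels. arXiv:0903.0595, 2009.

[10] R. H. Etkin, D. N. C. Tse, H. Wang. Gaussian interference channel capacity to within one bit. *IEEE Trans. Inf. Theory*, 54(12), 2008.

[11] C. Geng, N. Naderializadeh, A. S. Avestimehr, S. A. Jafar. On the optimality of treating interference as noise. *IEEE Trans. Inf. Theory*, 61(4), 2015.

[12] H. Sun, S. A. Jafar. On the optimality of treating interference as noise for K user parallel Gaussian interference networks. arXiv:1401.2692, 2014.

[13] M. H. M. Costa. On the Gaussian interference channel. *IEEE Trans. Inf. Theory*, 31(5), 1985.

[14] A. J. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control*, 2(2), 1959.

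[15] T. A. Courtade. Links between the logarithmic Sobolev inequality and the convolution inequalities for entropy and Fisher information. arXiv:1608.05431, 2016.

[16] A. Dembo, T. M. Cover, J. A. Thomas. Information theoretic inequalities. *IEEE Trans. Inf. Theory*, 37(6), 1991.

[17] O. Rioul. Information theoretic proofs of entropy power inequalities. *IEEE Trans. Inf. Theory*, 57(1), 2011.

[18] T. S. Han, K. Kobayashi. A new achievable rate region for the interference channel. *IEEE Trans. Inf. Theory*, 27(1), 1981.

[19] M. Chiang, C. W. Tan, D. P. Palomar, D. O'Neill, D. Julian. Power control by geometric programming. *IEEE Trans. Wireless Commun.*, 6(7), 2007.

[20] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
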